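# A DIRECT PROOF OF BROWN'S ADMISSIBILITY THEOREM FOR A DIFFERENTIAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

# I. MOTIVATION

Brown (1988) characterized the locally square integrable vector fields that are admissible when an unbiased estimate of risk is treated as the risk itself. Such a field must have generalized Bayes form, and the weight appearing in that form must have zero capacity. This paper gives a short proof of the characterization, which constructs a better field whenever either condition fails. The weight is in general only weakly differentiable. If it is not locally bounded, the capacity test needs an integrability condition, which is implicit in Brown's argument and is stated here.

## 1. THE DIFFERENTIAL INEQUALITY.

For a $k$-variate normal observation with identity covariance, Stein's identity shows, under mild conditions, that
$$k+2\nabla\cdot\gamma+|\gamma|^2$$
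is unbiased for the quadratic risk of the estimator $x+\gamma(x)$. See Stein (1981). To lower this expression everywhere by adding a field $\lambda$, one must solve
$$2\nabla\cdot\lambda+2\gamma\cdot\lambda+|\lambda|^2\le 0. \tag{1.1}$$

Brown studied a version of (1.1) with variable coefficients, and called $\gamma$ admissible when there is no nonzero solution. The property is also called quasi-admissibility, as in Maruyama and Strawderman (2016). It is the only kind of admissibility considered below. Johnstone (2019) surveys Brown's work on the statistical notion.

## 2. EARLIER WORK.

The principal results of Brown (1988) are his Theorems 1 and 3, and his is the only proof of them in this generality that I know. It starts with weak* convergent subnets and two lemmas on the risk. These give compactness of a risk set in a Tychonoff product indexed by priors. The class of priors is then enlarged, and a separation argument gives the necessary condition of Stein (1955) and Le Cam (see Farrell (1968)). Both theorems are extracted from the resulting sequences of priors.

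The present proof omits this whole development. The Bayes form comes from one integration by parts around a circle. The necessity of zero capacity comes from one projection in a Hilbert space. The first argument also yields a formula for improving a field that is not of Bayes form. Brown (1988, Section 6) points out that his method gives no such formula.

Several ingredients are borrowed.

* The proof of sufficiency is the method of Blyth (1951) with the priors $h^2g$, as in Brown's paper.
* The projection is the classical Dirichlet principle for the equilibrium potential. See Brown (1971), Lyons and Sullivan (1984) and Grigor'yan (1999), and Roshka (2026) for a recent account of the statistical connection.
* The idea of improving a field by means of a superharmonic function is in Theorem 2 of Brown (1988).
* The bound following (11.2) is a Caccioppoli estimate of the kind used by Moser (1961).

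The closest results in analysis are the null sequence alternative of Pinchover and Tintarev (2006) and Theorem 1.3 of Jaye, Maz'ya and Verbitsky (2012). The latter relates nonnegative Schrödinger forms to Riccati inequalities. Neither result is used here. I know of no earlier use of the circle construction for this problem.

## 3. PLAN OF THE PAPER.

Part II gives the definitions and the two theorems, compares them with Brown's wording, and works through two examples. Part III contains the proofs.

# II. MAIN RESULTS AND EXAMPLES

## 4. THE SETTING.

Let $a=(a_i)$, $A=(a_{ij})$ and $B$ be continuously differentiable on $\mathbb R^k$, with $A$ nonsingular and $B$ symmetric positive definite. Brown's operator is
$$R_0\gamma=2D\gamma+\gamma'B\gamma,\qquad D\gamma=\sum_i a_i\gamma_i+\sum_{i,j}a_{ij}\,\partial_j\gamma_i .$$
The formal dual of $D$ is
$$D^*\varphi=c\varphi-A\nabla\varphi,\qquad c_i=a_i-\sum_j\partial_ja_{ij}.$$
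Put $Q=A'B^{-1}A$. This matrix is continuous and positive definite. Integrals are with respect to Lebesgue measure, and functions that agree almost everywhere are identified.

Let $\Phi^+$ be the set of nonnegative $\varphi\in C_c^1(\mathbb R^k)$ with $\int_{\{\varphi>0\}}|\nabla\varphi|^2/\varphi<\infty$. It contains $u^2$ for every $u\in C_c^\infty$. For a measurable field $\gamma$ and $\varphi\in\Phi^+$, define
$$(R_0\gamma,\varphi)=\int\bigl(2\gamma'D^*\varphi+\varphi\,\gamma'B\gamma\bigr) \tag{4.1}$$
if $\int\varphi|\gamma|^2<\infty$, and $(R_0\gamma,\varphi)=\infty$ otherwise. The fields for which all these values are finite form the space $\mathcal F=L^2_{\rm loc}(\mathbb R^k;\mathbb R^k)$.

A field $\tilde\gamma$ is *better than* $\gamma\in\mathcal F$ if $(R_0\tilde\gamma,\varphi)\le(R_0\gamma,\varphi)$ for all $\varphi\in\Phi^+$, with strict inequality for some $\varphi$. This forces $\tilde\gamma\in\mathcal F$. If no better field exists, $\gamma$ is *admissible*.

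Write $H^1_{\rm loc}$ for the functions that are locally square integrable together with their weak gradients. Let
$$\mathcal G=\{g>0:\ \log g\in H^1_{\rm loc}\}.$$
The *generalized Bayes field* of $g\in\mathcal G$ is
$$\gamma_g=-B^{-1}\frac{D^*g}{g}=B^{-1}(A\nabla\log g-c)\in\mathcal F. \tag{4.2}$$

Finally, let $\mathcal H_g$ be the set of nonnegative $h\in H^1_{\rm loc}$ for which $\min(h,1)^2\,g\,|\nabla\log g|^2$ is locally integrable. If $g$ is locally bounded, then $\mathcal H_g$ contains every nonnegative $h\in H^1_{\rm loc}$.

## 5. MAIN RESULTS.

These are Theorems 1 and 3 of Brown (1988), respectively.

**Theorem 1.** *If $\gamma\in\mathcal F$ is admissible, then $\gamma=\gamma_g$ for some $g\in\mathcal G$. If $\gamma$ is also continuous, then $g$ is continuously differentiable and everywhere positive.*

*Moreover, any $\gamma\in\mathcal F$ that is not of the form $\gamma_g$ can be improved by changing it only on a ball of radius one, according to formula (9.2).*

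**Theorem 2.** *Let $g\in\mathcal G$ be bounded on a bounded measurable set $U$ of positive measure. Then $\gamma_g$ is admissible if and only if there is a sequence $h_n\in\mathcal H_g$ such that*
$$h_n=1\ \text{ on }U, \tag{5.1}$$
$$h_n(x)=0\ \text{ for }|x|\ge n,\ \text{ for all large }n, \tag{5.2}$$
$$\int g\,(\nabla h_n)'Q(\nabla h_n)\to0. \tag{5.3}$$
*Every sequence in $H^1_{\rm loc}$ satisfying (5.1) and (5.3) also satisfies*
$$h_n\to1\ \text{ in measure on bounded sets.} \tag{5.4}$$
*Furthermore, $\gamma_g$ is admissible whenever some sequence $h_n\in\mathcal H_g$ satisfies (5.3), (5.4), and $\lim_{|x|\to\infty}h_n(x)=0$ for each $n$.*

Every $g\in\mathcal G$ is bounded on some such $U$. The two theorems therefore decide admissibility throughout $\mathcal F$.

## 6. DISCUSSION.

Brown's statements leave some function spaces and modes of convergence unspecified. The choices made above are explained here.

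*The weight.* Brown describes the weight in his Theorem 1 as continuous and differentiable. His proof produces $\log g$ as a limit in $H^1_{\rm loc}$, and Example 2 shows that continuity can fail. Theorem 1 recovers the classical regularity when $\gamma$ is continuous.

Nothing is lost in Theorem 2 by requiring $g\in\mathcal G$. Suppose $g\ge0$ is weakly differentiable and not zero, and $\gamma_g\in\mathcal F$ under the convention $0/0=0$. For $0<\varepsilon\le1$, the gradients of $\log(g+\varepsilon)$ are dominated by $|\nabla g|/g\in L^2_{\rm loc}$. The functions themselves are uniformly bounded on some set of positive measure. By Poincaré's inequality (8.3) they are bounded in $H^1_{\rm loc}$, and letting $\varepsilon\downarrow0$ gives $g\in\mathcal G$.

*The sequence.* Brown's proof uses $h_n^2g$ as a prior. For a compactly supported $h$ with $0\le h\le1$ and finite energy, membership in $\mathcal H_g$ says exactly that $h^2g$ has finite Fisher information, which is his requirement on priors. The condition is vacuous for locally bounded $g$. Example 2 shows that it cannot be dropped in general.

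*The set and the limit.* Brown takes $U$ to be the unit ball and allows other bounded open sets. The boundedness assumption on $g$ must then be transferred to the new set, again by Example 2. The limit (5.4) cannot be required at every point. For instance, when $k=2$, $Q=I$ and $g=1$, one can lower $h_n$ to zero at any fixed point outside $\overline U$ at an arbitrarily small cost in energy.

## 7. EXAMPLES.

In both examples $a=0$ and $A=B=I$.

**Example 1.** Let $k=2$, $r=|x|$ and $\gamma(x)=(-x_2,x_1)$. Formula (9.2), with centre $0$ and $\kappa=1$, gives $\lambda=-r^2\gamma$ on the unit disc and $\lambda=0$ outside it. This field is divergence free. The left side of (1.1) is therefore $-2r^4+r^6\le-r^4$ on the disc, and zero elsewhere.

**Example 2.** Let $k\ge3$, $|x_0|=2$, $r=|x-x_0|$ and $g=r^{-p}$ with $p>0$. Then $g\in\mathcal G$, $g$ is bounded on the unit ball, and
$$R_0\gamma_g=\{p^2-2p(k-2)\}\,r^{-2}.$$

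For $p=k-2$ this is the James–Stein field. The functions $\min\{1,(2-|\log r|/n)^+\}$ lie in $\mathcal H_g$, have compact support, tend to one, and have energy $O(1/n)$. Hence $\gamma_g$ is admissible. Its weight is unique up to a constant factor and has no continuous version. Also, no member of $\mathcal H_g$ equals one near $x_0$.

For $p>k-2$ the James–Stein field is better than $\gamma_g$. Yet the functions $\min\{1,(2-2|x|/n)^+\}$ equal one on the unit ball for $n\ge2$, satisfy (5.2), and have energy $O(n^{k-2-p})\to0$. For large $n$ they do not belong to $\mathcal H_g$.

# III. PROOFS

## 8. THE DIFFERENCE IN RISKS.

Write $\langle\xi,\zeta\rangle=\xi'Q\zeta$ and $|\xi|_Q^2=\langle\xi,\xi\rangle$. For $\gamma,\lambda\in\mathcal F$ make the invertible substitutions
$$w=A^{-1}(B\gamma+c),\qquad \mu=A^{-1}B\lambda . \tag{8.1}$$
Then $w,\mu\in\mathcal F$, and $\gamma=\gamma_g$ if and only if $w=\nabla\log g$. We have $D^*\varphi+\varphi B\gamma=-A(\nabla\varphi-\varphi w)$ and $\lambda'A=\mu'Q$. So (4.1) gives
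$$\Delta(\mu,\varphi):=(R_0(\gamma+\lambda),\varphi)-(R_0\gamma,\varphi)=\int\Bigl(\varphi|\mu|_Q^2-2\langle\mu,\nabla\varphi-\varphi w\rangle\Bigr). \tag{8.2}$$

We use the usual chain and product rules for weak derivatives, together with the following form of Poincaré's inequality. If $K$ is a ball, $S\subset K$ has positive measure, and $v_S$ is the mean over $S$ of $v\in W^{1,1}(K)$, then
$$\|v-v_S\|_{L^2(K)}\le C(K,S)\,\|\nabla v\|_{L^2(K)}. \tag{8.3}$$
See Gilbarg and Trudinger (1983, Chapter 7).

## 9. PROOF OF THEOREM 1.

When $k=1$ every $w\in\mathcal F$ is a derivative, so assume $k\ge2$. We show that nonzero circulation of $w$ around circles gives an improvement, and that zero circulation makes $w$ a gradient.

Fix a point $y$ and indices $i\ne j$. Introduce polar coordinates $x_i-y_i=r\cos\theta$, $x_j-y_j=r\sin\theta$, leaving the other coordinates unchanged. The unit ball $K$ about $y$ is a union of circles on which only $\theta$ varies. Put
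$$X=\frac{\partial x}{\partial\theta}=(x_i-y_i)e_j-(x_j-y_j)e_i,\qquad W=w\cdot X\in L^2(K).$$
By Fubini's theorem $W$ is integrable on almost every circle. On each such circle define
$$m=\frac1{2\pi}\int_0^{2\pi}W\,d\theta,\qquad F(\theta)=\int_0^\theta(W-m),\qquad \rho=\exp(\min F-F).$$
These are measurable functions on $K$. We have $0<\rho\le1$, and $m\in L^2(K)$ by Jensen's inequality.

On each circle, $\rho$ is periodic and absolutely continuous, with $\partial_\theta\rho=(m-W)\rho$. Integration by parts gives
$$\int_0^{2\pi}\rho\,(\partial_\theta\varphi-W\varphi)\,d\theta=-m\int_0^{2\pi}\rho\varphi\,d\theta. \tag{9.1}$$

Choose $\kappa>0$ so that $\kappa X'Q^{-1}X\le1$ on $K$, and set
$$\lambda=-\kappa\,m\rho\,(A')^{-1}X\,\mathbf 1_K,\qquad\text{that is,}\qquad \mu=-\kappa\,m\rho\,Q^{-1}X\,\mathbf 1_K. \tag{9.2}$$
Then $\mu\in\mathcal F$ and $|\mu|_Q^2\le\kappa m^2\rho$ on $K$. Since $m$ is constant on each circle, (9.1) gives
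$$\int\langle\mu,\nabla\varphi-\varphi w\rangle=\kappa\int_Km^2\rho\varphi .$$
Hence, by (8.2),
$$\Delta(\mu,\varphi)\le-\kappa\int_Km^2\rho\,\varphi\qquad(\varphi\in\Phi^+).$$
Thus $\gamma+\lambda$ is better than $\gamma$ unless $m=0$ almost everywhere on $K$.

Now suppose that $m=0$ for every choice of $y,i,j$. Let $\eta(x)=N(|x|^2)$ be a smooth radial mollifier supported in the open unit ball, and put $v=w*\eta$. The function $N'(|x-y|^2)$ is constant on the circles above, so
$$(\partial_iv_j-\partial_jv_i)(y)=-2\int_KN'(|x-y|^2)\,W\,dx=-2\int_KN'(|x-y|^2)\,m\,dx=0 .$$
Therefore $v=\nabla f_\eta$ for a smooth $f_\eta$, which we normalize to have mean zero on the unit ball about the origin.

As the support of $\eta$ shrinks, $v\to w$ in $L^2_{\rm loc}$. By (8.3), $f_\eta$ converges in $H^1_{\rm loc}$ to some $f$ with $\nabla f=w$. So $\gamma=\gamma_g$ with $g=e^f$. If $\gamma$ is continuous, then so is $w$, and $f$ is continuously differentiable. $\square$

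## 10. PROOF OF THEOREM 2: SUFFICIENCY.

From now on $w=\nabla\log g$. Write
$$\|v\|^2=\int|v|_Q^2,\qquad \|v\|_g^2=\int g\,|v|_Q^2 .$$
Call $h\in H^1_{\rm loc}$ a *cutoff* if it has compact support, $0\le h\le1$, and both $\|\nabla h\|_g$ and $\|hw\|_g$ are finite. Every cutoff belongs to $\mathcal H_g$. For $\varepsilon>0$ put $s=g/(g+\varepsilon)$. Then
$$\nabla s=s(1-s)w,\qquad s^2\le s\le g/\varepsilon,\qquad s\uparrow1\ \text{ as }\varepsilon\downarrow0 .$$

*Proof of (5.4).* Let $v_n=\min(|1-h_n|,1)$, and let $K$ be a ball containing $U$. The function $sv_n$ vanishes on $U$, and
$$|\nabla(sv_n)|\le(g/\varepsilon)^{1/2}|\nabla h_n|+(1-s)|w|.$$
Since $v_n\le sv_n+(1-s)$, it follows from (8.3) and (5.3) that
$$\limsup_n\|v_n\|_{L^2(K)}\le C(K,U)\,\|(1-s)w\|_{L^2(K)}+\|1-s\|_{L^2(K)}.$$
The right side tends to zero with $\varepsilon$, which proves (5.4).

*Admissibility.* In view of (5.4), it is enough to prove the last assertion of the theorem. Replace $h_n$ by $\min\{1,(2h_n-1)^+\}$. This preserves (5.3) and (5.4), and makes $h_n$ a cutoff for all large $n$.

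Suppose that $\mu\in\mathcal F$ satisfies $\Delta(\mu,\varphi)\le0$ for all $\varphi\in\Phi^+$. Taking $\varphi=u^2$ in (8.2) and using the Cauchy–Schwarz inequality gives
$$\|u\mu\|\le2\,\|2\nabla u-uw\|\qquad(u\in C_c^\infty). \tag{10.1}$$
This extends to every bounded, compactly supported $u\in H^1$, because the mollifications of $u$ converge both in $H^1$ and boundedly almost everywhere.

For a cutoff $h$ take $u=h\min(g,M)^{1/2}$. Then
$$2\nabla u-uw=2\min(g,M)^{1/2}\,\nabla h-M^{1/2}hw\,\mathbf 1_{\{g\ge M\}} .$$
The norm of the last term is at most $\|hw\mathbf 1_{\{g\ge M\}}\|_g$, which tends to zero as $M\to\infty$. So (10.1) yields
$$\|h\mu\|_g\le4\,\|\nabla h\|_g .$$
Apply this along a subsequence on which $h_n\to1$ almost everywhere. Fatou's lemma gives $\mu=0$, so $\gamma_g$ is admissible. $\square$

## 11. PROOF OF THEOREM 2: NECESSITY.

We first note a supply of cutoffs. Let $t$ be either $\min(1,M/g)$ or $1/(g+\varepsilon)$. In both cases $t$ and $gt^2$ are bounded and $|\nabla t|\le t|w|$. Consequently $\varphi t$ is a positive multiple of a cutoff for every nonnegative $\varphi\in C_c^1$.

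Let $\mathcal C$ be the convex set of cutoffs that equal one on $U$. It is not empty. Indeed it contains $\varphi\min(1,M/g)$ whenever $M\ge\sup_Ug$, $\varphi\in C_c^1$, $0\le\varphi\le1$ and $\varphi=1$ on $U$.

In the Hilbert space with norm $\|\cdot\|_g$, let $J$ be the element of least norm in the closure of $\{\nabla h:h\in\mathcal C\}$. Choose $h_n\in\mathcal C$ with $\|\nabla h_n-J\|_g\to0$. If $J=0$, this sequence satisfies (5.1) and (5.3), and repeating its terms as needed gives (5.2). It remains to show that $\gamma_g$ is inadmissible when $J\ne0$.

Pass to a subsequence with $h_n\to h$ weak* in $L^\infty$. Then $0\le h\le1$. We claim that an improvement is given by
$$\mu=(1-h)J .$$

For any cutoff $\psi$, the function $h_n+(1-h_n)\psi$ belongs to $\mathcal C$. Since $J$ is the projection of $0$ on a closed convex set containing the gradient of this function,
$$\int g\,\bigl\langle J,\ (1-\psi)\nabla h_n+(1-h_n)\nabla\psi-J\bigr\rangle\ge0 .$$
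The function $g\langle J,\nabla\psi\rangle$ is integrable, so we may let $n\to\infty$ and obtain
$$\int g\psi\,|J|_Q^2\le\int g\,\langle\mu,\nabla\psi\rangle . \tag{11.1}$$

By homogeneity, (11.1) applies to $\psi=\varphi/(g+\varepsilon)$ with $\varphi\in\Phi^+$. For this choice it reads
$$\int s\varphi\,|J|_Q^2\le\int s\,\langle\mu,\nabla\varphi-s\varphi w\rangle . \tag{11.2}$$
The left side is finite, $|\mu|_Q\le|J|_Q$, and $\nabla\varphi=0$ wherever $\varphi=0$. The Cauchy–Schwarz inequality therefore gives
$$\int s\varphi\,|J|_Q^2\le\int_{\{\varphi>0\}}\frac{\bigl(|\nabla\varphi|_Q+\varphi|w|_Q\bigr)^2}{\varphi}<\infty .$$
This bound does not depend on $\varepsilon$, so monotone convergence shows that $J$ and $\mu$ belong to $\mathcal F$.

We may now let $\varepsilon\downarrow0$ in (11.2) by dominated convergence. Substituting the result in (8.2) gives
$$\Delta(\mu,\varphi)\le\int\varphi\,\bigl(|\mu|_Q^2-2|J|_Q^2\bigr)\le-\int\varphi\,|J|_Q^2\qquad(\varphi\in\Phi^+).$$
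Since $J\ne0$, the field $\gamma_g+B^{-1}A\mu$ is better than $\gamma_g$. $\square$

# BIBLIOGRAPHY

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Brown, L. D. (1988). The differential inequality of a statistical estimation problem. In *Statistical Decision Theory and Related Topics IV*, Vol. 1 (S. S. Gupta and J. O. Berger, eds.), 299–324. Springer, New York.

Farrell, R. H. (1968). On a necessary and sufficient condition for admissibility of estimators when strictly convex loss is used. *Ann. Math. Statist.* 39, 23–28.

Gilbarg, D. and Trudinger, N. S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, Berlin.

Grigor'yan, A. (1999). Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. *Bull. Amer. Math. Soc.* 36, 135–249.

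Jaye, B. J., Maz'ya, V. G. and Verbitsky, I. E. (2012). Existence and regularity of positive solutions to elliptic equations of Schrödinger type. *J. Anal. Math.* 118, 577–621. arXiv:1103.0698.

Johnstone, I. M. (2019). Larry Brown's work on admissibility. *Statist. Sci.* 34, 657–668.

Lyons, T. and Sullivan, D. (1984). Function theory, random paths and covering spaces. *J. Differential Geom.* 19, 299–323.

Maruyama, Y. and Strawderman, W. E. (2016). A sharp boundary for SURE-based admissibility for the normal means problem under unknown scale. arXiv:1609.03241.

Moser, J. (1961). On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.* 14, 577–591.

Pinchover, Y. and Tintarev, K. (2006). A ground state alternative for singular Schrödinger operators. *J. Funct. Anal.* 230, 65–77.

Roshka, O. (2026). Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides. arXiv:2610.34309.

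Stein, C. (1955). A necessary and sufficient condition for admissibility. *Ann. Math. Statist.* 26, 518–522.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.
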